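\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Error Floor of Agnostic Mixed Linear Regression:\\ AM and EM without Margins or Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
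In agnostic mixed linear regression one fits $k$ linear functions to labeled data that need not come from any mixture model. The target is the minimizer of a population loss. Ghosh and Mazumdar (2024) analyzed gradient alternating minimization (AM) and gradient expectation maximization (EM) for this problem. Their guarantees rely on a pointwise margin and on fresh samples in every round. They leave an error of order at least $\lambda\sqrt d$, where $\lambda$ bounds the optimal residual and $d$ is the dimension.

We remove the margin and the resampling, and we determine the true error floor. Let the covariates be Gaussian, let the optimal lines be $D$ apart, and let each be the best fit with probability at least $\pi$. Suppose the optimal residual has $L^p$ norm at most $\lambda$ for some $2\le p\le\infty$, and $\lambda/D$ is small. From a warm start of dimension-free radius, AM converges geometrically, up to a sampling error that vanishes with the sample size and a floor of order
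$\pi^{-3}\lambda\,(k\lambda/D)^{(p-1)/(p+1)}$.
For $d\ge k\ge3$ and $\pi\le c/k$, no estimator beats this floor by more than a universal constant at any sample size. We also show that order $d/\pi$ samples suffice for contraction in high dimension, and we extend the upper bound to gradient EM.
\end{abstract}

\section{Introduction}
Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from a distribution $\cD$ on $\R^d\times\R$. We want a list $\theta=(\theta_1,\dots,\theta_k)$ of $k\ge2$ vectors whose linear functions, taken together, describe the labels well. Classical mixed linear regression assumes that some such list generated the labels. The agnostic formulation of \cite{PMSG} drops this assumption. It scores a list by its population \emph{min-loss}
\[
\cL(\theta)=\E\min_{j\in[k]}\,(y-\ip{x}{\theta_j})^2 ,
\]
and asks for a minimizer $\theta^*$ of $\cL$.

The usual method for this objective is alternating minimization (AM). It gives each sample to the line that currently fits it best and then updates each line on its own samples. Expectation maximization (EM) does the same with soft assignments. Ghosh and Mazumdar \cite{GM} studied the gradient versions of both for Gaussian covariates. Their main theorem \cite[Theorem 2.1]{GM} assumes bounded labels, a best residual under $\theta^*$ that is always at most $\lambda$, and other residuals that are always at least some $\Delta>\lambda$. It uses fresh samples in every round. Iterating it gives a limiting error bound of order at least
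\begin{equation}\label{eq:old}
\pi^{-3}\lambda\sqrt{d\log d\,\log(1/\pi)},
\end{equation}
where $\pi$ is the smallest probability that a given line is the best fit.

The bound \eqref{eq:old} grows with the dimension and does not improve with more data. The margin $\Delta>\lambda$ is also restrictive. It forces $\max_{j,l}|\ip{x}{\theta_j^*-\theta_l^*}|\ge\Delta-\lambda$, so $x$ must avoid a ball around the origin. Hence it cannot hold almost surely when $x$ is Gaussian. A theory for Gaussian covariates has to allow samples whose best line is ambiguous.

In this paper we allow such samples and find their exact cost up to constants. For bounded residuals, \eqref{eq:old} becomes
\[
\pi^{-3}\lambda\Big(\sqrt{d/n}+k\lambda/D\Big),\qquad D=\min_{j\ne l}\|\theta_j^*-\theta_l^*\|,
\]
apart from the dependence on the confidence level. We then prove that the second term is unavoidable for every estimator.

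\subsection{Setup and Geometric Parameters}\label{sec:setup}
Throughout, $x\sim\mathcal N(0,I_d)$ and $\E y^2<\infty$. Fix a minimizer $\theta^*$ of $\cL$ and put $\xi_j=y-\ip{x}{\theta^*_j}$. Let $z$ be the smallest index minimizing $|\xi_j|$, and call $\xi=\xi_z$ the optimal residual. The event $\{z=j\}$ is the $j$-th \emph{cell}. Both $z$ and $\xi$ may depend on $x$ in any way.

With $z$ held fixed, the quadratic $\theta\mapsto\E(y-\ip{x}{\theta_z})^2$ lies above $\cL$ and equals it at $\theta^*$. So $\theta^*$ minimizes this quadratic too, and
\begin{equation}\label{eq:stat}
\E[\one\{z=j\}\,\xi\, x]=0\qquad\text{for all }j\in[k].
\end{equation}
Our parameters are numbers $\pi,D,\lambda>0$ and an exponent $p\in[2,\infty]$ such that
\begin{equation}\label{eq:param}
\min_j\PP(z=j)\ge\pi,\qquad \min_{j\ne l}\|\theta_j^*-\theta_l^*\|\ge D,\qquad \|\xi\|_{L^p}\le\lambda .
\end{equation}
Note that $\pi\le1/k$. For $p=\infty$, $\lambda$ is the misspecification parameter of \cite{GM}. For $p=2$, the last condition only says that $\cL(\theta^*)\le\lambda^2$. Define
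\[
\nu=\Big(\frac{k\lambda}{D}\Big)^{\frac p{p+1}},\qquad
\phi=\frac{\nu^2D}{k}=\lambda\Big(\frac{k\lambda}{D}\Big)^{\frac{p-1}{p+1}},
\]
with both exponents read as $1$ when $p=\infty$. Up to constants, $\nu$ will bound the mass of the ambiguous points of a cell, and $\phi$ will bound their contribution to the gradient.

\subsection{Summary of Contributions}
Our main result, Theorem~\ref{thm:main}, assumes only that $\nu\le c\pi^3/\log(1/\pi)$. It shows that gradient AM and exact AM, run on a single data set, contract toward $\theta^*$ up to an error $C\pi^{-3}(s_n+\phi)$. Here $s_n$ is a sampling error, of order $\lambda\sqrt{d/n}$ when $p=\infty$. On a smaller basin, the leading term of the sample size is $d/\pi$ in total. The requirement in \cite{GM} is $d\log(1/\pi)/\pi^3$ per round.

Theorem~\ref{thm:lower} gives a lower bound $c\pi^{-3}\phi$ for all estimators and all $n$, when $d\ge k\ge3$ and $\pi\le c/k$. In that range the floor is sharp simultaneously in $\lambda$, $D$, $k$, $\pi$ and $p$, with no logarithmic gap.

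We derive the main result from Theorem~\ref{thm:soft}, which adapts to whatever margin the distribution has. Under a relaxation of the margin of \cite{GM}, it has no floor at all. Theorem~\ref{thm:em} treats gradient EM and the soft-min loss.

\subsection{Related works}
The agnostic problem was introduced in \cite{PMSG}, with an initialization radius of order $1/\sqrt d$. The radius was made dimension-free in \cite{GM}, the work closest to ours. Ghosh \cite{G26} extends the EM analysis to smooth, strongly convex losses and general covariates. That paper keeps the pointwise misspecification and margin bounds, and its floor is at least linear in the misspecification. Both \cite{GM} and \cite{G26} ask whether resampling can be avoided.

Under generative models, AM is analyzed in \cite{YCS14,YCS16,GR} and EM in \cite{BWY}. Polynomial-time learning of the joint law was recently obtained in \cite{CQW}. The convex program of \cite{CYC} handles two components with arbitrary noise. These works estimate a planted model rather than a loss minimizer.

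Some of our tools are borrowed. Singular value bounds that hold for all subsets of the sample are used in \cite{BJK,SS}, and \cite{GPGR} proves convergence of AM for max-affine regression uniformly over initializations. The scale $\pi^3$ for restricted Gaussians appears in \cite{GPGR}. Our lower eigenvalue bound uses the small-ball method \cite{KM}, and Lemma~\ref{lem:subspace} is in the spirit of Chang's lemma \cite{Chang}. For $k$-means, Levrard \cite{Lev} analyzes Lloyd's algorithm under a condition on the mass near cell boundaries, and discusses symmetric and nearly tied optima. Our relative margin resembles center proximity in clustering \cite{ABS}.

\subsection{Organization}
Sections~\ref{sec:am} and~\ref{sec:em} treat AM and EM, and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:sketch} outlines the arguments, Section~\ref{sec:gen} bounds the excess loss, and Section~\ref{sec:con} lists open problems. Complete proofs are in Appendices~\ref{app:am}--\ref{app:lower}.

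\subsection{Notation}
The symbol $\|\cdot\|$ is the Euclidean or operator norm. For a list $e=(e_1,\dots,e_k)$, let $\mx{e}=\max_j\|e_j\|$ and $\|e\|_F^2=\sum_j\|e_j\|^2$. The sample average is $\E_n$. The letters $c,C$, with or without subscripts, are positive universal constants; in particular they do not depend on $p$. For a failure probability $\delta\in(0,1/2)$, put $L_\delta=\log(10k/\delta)$ and
\[
s_n=\lambda\sqrt{\frac{d+L_\delta}{n}}\quad\text{if }p=\infty,\qquad
s_n=\lambda\sqrt{\frac{k\,(d+\log(n/\delta))}{n\delta}}\quad\text{if }p<\infty .
\]

\section{AM for the Min-Loss without a Margin}\label{sec:am}

\subsection{Gradient AM and Exact AM}
Algorithm~\ref{alg:am} uses all $n$ samples in every round. Its gradient option is the method of \cite{GM} with the sample splitting removed. It does not need to know $\pi$, $D$, $\lambda$ or $p$.

\begin{algorithm}[h]
\caption{AM on a single data set}\label{alg:am}
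\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $(x_i,y_i)_{i\le n}$, initial list $\theta^{(0)}$, step size $\gamma$
\FOR{$t=0,\dots,T-1$}
\STATE Let $\hat z_i$ be the smallest $j$ minimizing $|y_i-\ip{x_i}{\theta_j^{(t)}}|$. For each $j$, set
\STATE \quad (gradient AM) $\theta_j^{(t+1)}=\theta_j^{(t)}+\frac{2\gamma}{n}\sum_{i:\hat z_i=j}(y_i-\ip{x_i}{\theta_j^{(t)}})\,x_i$, or
\STATE \quad (exact AM) $\theta_j^{(t+1)}\in\arg\min_v\sum_{i:\hat z_i=j}(y_i-\ip{x_i}{v})^2$.
\ENDFOR
\STATE \textbf{Output:} $\theta^{(T)}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\begin{definition}
An update $\theta\mapsto\theta^+$ is \emph{$(r,\rho,\varepsilon)$-contractive} in a given norm if
\[
\|\theta^+-\theta^*\|\le\rho\,\|\theta-\theta^*\|+(1-\rho)\,\varepsilon\qquad\text{for every $\theta$ with }\|\theta-\theta^*\|\le r .
\]
\end{definition}
If $\varepsilon\le r$, such an update maps the ball of radius $r$ into itself. From any start in the ball, even one computed from the same data, we then have
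\begin{equation}\label{eq:iterate}
\|\theta^{(t)}-\theta^*\|\le\rho^t\|\theta^{(0)}-\theta^*\|+\varepsilon\qquad\text{for all }t\ge0 .
\end{equation}

\begin{theorem}[AM without a margin]\label{thm:main}
Assume \eqref{eq:param}. Let $\Lambda=\log(1/\pi)$ and $0<\gamma\le1/8$, and suppose $\nu\le c\pi^3/\Lambda$. Put
\[
r=\frac{c\,\pi^3D}{k\Lambda^{3/2}},\qquad \rho=1-c_1\gamma\pi^3,\qquad \varepsilon=\frac{C}{\pi^3}\,(s_n+\phi).
\]
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $n\ge Ck(d+\Lambda L_\delta)/\pi^3$, then in the norm $\mx\cdot$ gradient AM is $(r,\rho,\varepsilon)$-contractive and exact AM is $(r,\frac12,\varepsilon)$-contractive.
\item[(b)] If $n\ge C(d/\pi+\Lambda L_\delta/\pi^3)$, then gradient AM is $(\pi r,\rho,\sqrt k\,\varepsilon)$-contractive in the norm $\|\cdot\|_F$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:am}.

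\begin{remark}[Error floor]
For $c$ small, the hypothesis on $\nu$ gives $C\phi/\pi^3\le r/2$. So in (a), \eqref{eq:iterate} applies once $Cs_n/\pi^3\le r/2$. The floor is of order $k\lambda^2/(\pi^3D)$ for bounded residuals, and $\pi^{-3}\lambda^{4/3}(k/D)^{1/3}$ under a second moment alone. It is free of $d$ and superlinear in $\lambda$.
\end{remark}

\begin{remark}[Sample complexity]
A cell with fewer than $d$ samples does not determine its line, so the leading term $d/\pi$ in (b) has the best possible order. The factor $\pi^{-3}$ no longer multiplies the dimension.
\end{remark}

We now state the more general result. The \emph{margin} of a point with respect to cell $j$ is
\[
m_j=\Big|\,|\xi_j|-\min_{l\ne j}|\xi_l|\,\Big| .
\]
For $\alpha\in(0,1]$, call the point \emph{ambiguous} for $j$ if $m_j<\alpha|\xi|$, and define
\[
a_j=|\xi|\,\one\{m_j<\alpha|\xi|\},\qquad \Phi_\alpha=\max_j\sup_{\|v\|\le1}\E\big[a_j|\ip xv|\big].
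\]

\begin{theorem}[AM with a soft margin]\label{thm:soft}
Assume the first and third conditions in \eqref{eq:param}. Let $\alpha\in(0,1]$, $\Lambda=\log(1/(\alpha\pi))$ and $\eta=c_0\alpha\pi^3/\Lambda$. Suppose that $\mu>0$ satisfies $\PP(m_j<\mu)\le\eta$ for all $j$. Then, for $0<\gamma\le1/8$, conclusions (a) and (b) of Theorem~\ref{thm:main} hold with the sample sizes divided by $\alpha$ and with
\[
r=\frac{c\mu}{\sqrt\Lambda},\qquad\rho=1-c_1\gamma\pi^3,\qquad \varepsilon=\frac C{\pi^3}\,(s_n+\Phi_\alpha).
\]
\end{theorem}

\begin{remark}[Comparison with the hard margin]
The hypothesis of \cite{GM} gives $m_j\ge\Delta-\lambda$ and $|\xi|\le\lambda$ everywhere. Thus it gives our hypothesis with $\mu=\Delta-\lambda$, and it gives $\Phi_\alpha=0$ for $\alpha=\min\{1,\mu/\lambda\}$. For constant $\alpha$ our radius $c(\Delta-\lambda)/\sqrt\Lambda$ has the same order as theirs, while \eqref{eq:old} is replaced by $Cs_n/\pi^3$, which tends to zero. For $\Phi_\alpha=0$ it is enough that the second-best absolute residual be at least $1+\alpha$ times the best. This relative condition does not keep $x$ away from the origin.
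\end{remark}

\section{EM for the Soft-Min Loss without a Margin}\label{sec:em}

\subsection{Gradient EM Algorithm}
For an inverse temperature $\beta>0$, let
\[
w_j(\theta)=\frac{e^{-\beta(y-\ip x{\theta_j})^2}}{\sum_le^{-\beta(y-\ip x{\theta_l})^2}},\qquad
\cL_\beta(\theta)=\E\sum_jw_j(\theta)\,(y-\ip x{\theta_j})^2 .
\]
The function $\cL_\beta$ is the soft-min loss of \cite{GM}. Gradient EM repeats, on the same $n$ samples, the update
\[
\theta_j^+=\theta_j+2\gamma\,\E_n\big[w_j(\theta)\,(y-\ip x{\theta_j})\,x\big].
\]

\subsection{Theoretical Guarantees}
\begin{theorem}[Gradient EM without a margin]\label{thm:em}
Let $\theta^*$ minimize either $\cL_\beta$ or $\cL$, and define $z$, $\xi$ and the parameters in \eqref{eq:param} from this $\theta^*$. Put $\zeta=\sqrt{(\log k)/\beta}$. Assume the hypotheses of Theorem~\ref{thm:main}(a) and $k\zeta/D\le c\pi^3/\Lambda$. With probability at least $1-\delta$, gradient EM is $(r,1-c_1\gamma\pi^3/2,\varepsilon)$-contractive in $\mx\cdot$, where $r=c\pi^3D/(k\Lambda^{3/2})$ and
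\[
\varepsilon=\frac C{\pi^3}\left[s_n+\zeta\sqrt{\frac{d+L_\delta}n}+\Big(\phi+\frac{k\zeta^2}D\Big)\log k\right].
\]
If $\theta^*$ minimizes $\cL$, the last factor $\log k$ can be omitted.
\end{theorem}

The proof is in Appendix~\ref{app:em}. Soft assignments act like an additional bounded residual of size $\zeta$.

\section{The Error Floor Cannot Be Improved}\label{sec:lower}
In this section, the distance between two lists is their $\mx\cdot$ distance minimized over relabelings.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c_\star>0$ with the following property. Let $d\ge k\ge3$, $p\in[2,\infty]$, $\pi\le c_\star/k$ and $0<\nu\le c_\star\pi^3$. For every $n$ there are distributions $\cD_1,\cD_2$ with standard Gaussian covariates such that:
\begin{enumerate}
\item[(i)] each has a unique min-loss minimizer up to relabeling, and satisfies \eqref{eq:param};
\item[(ii)] both minimizers are within $C\phi/\pi^3$ of a list $\bar\theta$ that depends only on $d,k,D$;
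\item[(iii)] every estimator based on $n$ samples is, under one of the two distributions, at distance at least $c\phi/\pi^3$ from the minimizer with probability at least $2/5$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Optimality of AM]
By (ii), $\bar\theta$ is a valid warm start for both distributions in the regime of Theorem~\ref{thm:main}(a). So, where the two theorems overlap, the best worst-case error from a warm start is $\Theta(\phi/\pi^3)$ for large $n$, and AM attains it. We do not claim that the dependence of the sampling term on $\pi$, $k$ and $\delta$ is optimal.
\end{remark}

\section{Proof Sketches}\label{sec:sketch}

\subsection{Upper bounds (Theorems~\ref{thm:main}, \ref{thm:soft} and \ref{thm:em})}
The term $\lambda\sqrt d$ in \cite{GM} comes from adding up the norms of the sample gradients at $\theta^*$. By \eqref{eq:stat} these gradients have mean zero on each cell, so their average is only of order $s_n$.

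It remains to control the misassigned samples. Each one is either ambiguous or has a residual no larger, up to a factor, than the current prediction error. The ambiguous samples form a set that does not depend on the iterate, and they contribute about $\Phi_\alpha$. The others form a small set that does depend on it. A singular value bound valid for all small sets absorbs them into the contraction, so no resampling is needed.

An ambiguous point with residual of size $s$ lies in one of $k-1$ slabs of width about $s/D$. Its probability is therefore at most of order $\min\{ks/D,(\lambda/s)^p\}$. The two bounds agree at $s=\nu D/k$, where the contribution is $s\nu=\phi$. For the sample size $d/\pi$, we show that a cell can be badly conditioned in only $O(\log(1/\pi))$ directions.

\subsection{Lower bound (Theorem~\ref{thm:lower})}
We confine most of the first cell to a slab of width about $\pi$. Tilting its line by $t$ across the slab then costs only about $\pi^3t^2$. We also put a mass of order $\nu$ exactly halfway between this line and the others. A tilt of either sign gains about $\phi|t|$ on those points. So every minimizer has $|t|\asymp\phi/\pi^3$, and both signs occur. An arbitrarily small perturbation of the distribution makes either one the unique minimizer.

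\section{Generalization Guarantees}\label{sec:gen}
The case $p=2$ gives a multiplicative guarantee for the population loss.

\begin{corollary}
Let $\mathrm{OPT}=\cL(\theta^*)>0$. Assume the hypotheses of Theorem~\ref{thm:main}(a) with $p=2$ and $\lambda^2=\mathrm{OPT}$, and assume $\varepsilon\le r$. With probability at least $1-\delta$, any $T\ge\log_2(r/\varepsilon)$ rounds of exact AM started within $r$ of $\theta^*$ give
\[
\cL(\theta^{(T)})\le\mathrm{OPT}\left(1+\frac{C\log k}{\pi^6}\left[\frac{k(d+\log(n/\delta))}{n\delta}+\Big(\frac{k^2\,\mathrm{OPT}}{D^2}\Big)^{1/3}\right]\right).
\]
\end{corollary}
\begin{proof}
For any fixed $e$, \eqref{eq:stat} gives
$\cL(\theta^*+e)\le\E(\xi-\ip x{e_z})^2=\mathrm{OPT}+\E\ip x{e_z}^2$.
The last term is at most $\E\max_j\ip x{e_j}^2\le C\mx e^2\log k$. By \eqref{eq:iterate}, $\mx{\theta^{(T)}-\theta^*}\le2\varepsilon$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:con}
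AM needs neither a margin nor fresh samples in agnostic mixed linear regression, and its limiting error is optimal in the range of Theorem~\ref{thm:lower}. Several questions remain. Our guarantees are local and assume Gaussian covariates; how far can either restriction be relaxed? Does the lower bound persist for $k=2$, or for $\pi$ close to $1/k$? What is the sharp floor when the target is the soft-min minimizer at a fixed temperature?

\appendix

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:soft}}\label{app:am}
A subscript $i$ denotes evaluation at the $i$-th sample. For $M\subseteq[n]$, let $X_M$ be the matrix with rows $x_i$, $i\in M$. We often use that $\PP(|G-a|\le t)\le t$ for a standard normal $G$, any $a$ and any $t\ge0$.

\subsection{Proof of Theorem~\ref{thm:soft}}
Let $V_j$ be the subspace given by Lemma~\ref{lem:subspace} for the event $\{z=j\}$, so that $\dim V_j\le8\Lambda$. Let $P_j$ be the orthogonal projection onto $V_j$. Define
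\[
|v|_j^2=\pi^2\|v\|^2+\dist(v,V_j)^2,\qquad |e|_*^2=\sum_j|e_j|_j^2\le2\|e\|_F^2 .
\]
Let $F(m)=m\log(\mathrm en/m)$, which is concave and increasing on $[0,n]$. By Lemma~\ref{lem:good}, under either sample size condition, the following hold for all $j$ with probability at least $1-3\delta/4$.
\begin{enumerate}
\item[(G1)] At most $2\eta n$ samples have $m_{j,i}<\mu$.
\item[(G2)] $\|X_{[n]}\|^2\le2n$, and for every $M\subseteq[n]$,
\[
\|X_M\|^2\le C_1\big(d+L_\delta+F(|M|)\big),\qquad\|X_MP_j\|^2\le C_1\big(\dim V_j+L_\delta+F(|M|)\big).
\]
\item[(G3)] If $I\subseteq[n]$ omits at most $\pi n/8$ of the indices with $z_i=j$, then $\|X_Iv\|^2\ge c_1\pi n|v|_j^2$ for all $v$. Here $c_1\le1$.
\item[(G4)] $\|(\E_n-\E)[\one\{z=j\}\xi x]\|\le Cs_n$ and $\sup_{\|v\|\le1}\big|(\E_n-\E)[a_j|\ip xv|]\big|\le Cs_n$.
\end{enumerate}
The rest of the proof is deterministic. Put $\kappa=c_1\pi^3$ and $\psi=\eta\log(\mathrm ek/\eta)$. Since $k\le1/\pi$, for $c_0\le1/2$ we have
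\begin{equation}\label{eq:psi}
\Lambda\le\psi/\eta\le C\Lambda\log(1/c_0),\qquad\text{so}\qquad c_0\alpha\pi^3\le\psi\le Cc_0\log(1/c_0)\,\alpha\pi^3 .
\end{equation}
The constants $C_1,c_1$, and $C_2$ below, do not depend on $c_0$. We choose $c_0$ first, making $\psi/(\alpha\kappa)$ as small as needed. We then choose the constants in the sample size and in the radius.

Fix any $\theta$ in the relevant ball. Let $e=\theta-\theta^*$, and let $\hat z_i$ be the assignments under $\theta$.

\paragraph{Step 1: residuals of misassigned samples.}
Let $M_j$ be the set of $i$ for which exactly one of $z_i,\hat z_i$ equals $j$. Put
\[
h_i=|\ip{x_i}{e_{z_i}}|+|\ip{x_i}{e_{\hat z_i}}| .
\]
Take $i\in M_j$ and suppress $i$. Under $\theta$, line $\hat z$ fits at least as well as line $z$, so $|\xi_{\hat z}|-|\xi|\le h$. Whether $j=z$ or $j=\hat z$, we have $m_j\le|\xi_{\hat z}|-|\xi|$ and $|\xi_j|\le|\xi|+h$. If the sample is not ambiguous for $j$, then $|\xi|\le m_j/\alpha\le h/\alpha$. Hence
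\begin{equation}\label{eq:point}
m_{j,i}\le h_i\quad\text{and}\quad0\le|\xi_{j,i}|-a_{j,i}\le2h_i/\alpha\qquad\text{for }i\in M_j .
\end{equation}

\paragraph{Step 2: few samples are misassigned.}
Let $M$ be any set with $|M|\le3\eta n$. By concavity, any partition of $M$ into $k$ parts $M^1,\dots,M^k$ has $\sum_lF(|M^l|)\le kF(|M|/k)\le3\psi n$.

In case (a), \eqref{eq:psi} and the sample size give $k(d+L_\delta)\le\psi n$. Partition $M$ once by $z_i$ and once by $\hat z_i$, and apply (G2) to $M$ and to each part. This gives
\begin{equation}\label{eq:smalla}
\|X_M\|^2\le C_2\psi n,\qquad\sum_{i\in M}h_i^2\le C_2\psi n\mx e^2 .
\end{equation}
In case (b), we have $\dim V_j+L_\delta\le\psi n$ and $d+L_\delta\le\psi n/\pi^2$. Splitting $v=P_jv+(v-P_jv)$ and using both bounds in (G2) gives, for all $j$ and $v$,
\begin{equation}\label{eq:smallb}
\|X_Mv\|^2\le\frac{C_2\psi n}{\pi^2}|v|_j^2,\qquad
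\sum_{i\in M}h_i^2\le4\sum_l\|X_Me_l\|^2\le\frac{8C_2\psi n}{\pi^2}\|e\|_F^2 .
\end{equation}
In both cases the radius condition yields $\sum_{i\in M}h_i^2\le8C_2c^2\psi n\mu^2/\Lambda$. By \eqref{eq:psi}, this is less than $\eta n\mu^2$ when $c$ is small. So fewer than $\eta n$ samples have $h_i\ge\mu$; otherwise $\lceil\eta n\rceil\le3\eta n$ of them would violate this bound. By \eqref{eq:point}, each $i\in M_j$ has $h_i\ge\mu$ or $m_{j,i}<\mu$. With (G1) we obtain
\[
|M_j|\le3\eta n\le\pi n/8 .
\]

\paragraph{Step 3: decomposition of the update.}
Let $A_j=\E_n[\one\{\hat z=j\}xx^\top]$ and $b_j=\E_n[\one\{\hat z=j\}\xi_jx]$. The new error is
\[
e_j^+=(I-2\gamma A_j)e_j+2\gamma b_j\quad\text{(gradient AM)},\qquad e_j^+=A_j^{-1}b_j\quad\text{(exact AM)}.
\]
By (G2), (G3) and Step 2,
\begin{equation}\label{eq:curv}
A_j\preceq2I,\qquad v^\top A_jv\ge c_1\pi|v|_j^2\ge\kappa\|v\|^2 .
\end{equation}
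For suitable signs $\varsigma_{j,i}\in\{-1,1\}$ we can write $b_j=g_j+f_j$, where
\[
g_j=\E_n[\one\{z=j\}\xi x]+\frac1n\sum_{i\in M_j}\varsigma_{j,i}a_{j,i}x_i,\qquad
f_j=\frac1n\sum_{i\in M_j}\varsigma_{j,i}\big(|\xi_{j,i}|-a_{j,i}\big)x_i .
\]
By \eqref{eq:stat} and (G4), $\|g_j\|\le B:=\Phi_\alpha+Cs_n$. By \eqref{eq:point} and Cauchy--Schwarz,
\begin{equation}\label{eq:f}
|\ip{f_j}v|\le\frac2{\alpha n}\Big(\sum_{i\in M_j}h_i^2\Big)^{1/2}\|X_{M_j}v\| .
\end{equation}

\paragraph{Step 4: case (a).}
By \eqref{eq:smalla} and \eqref{eq:f}, $\|f_j\|\le(2C_2\psi/\alpha)\mx e\le\frac\kappa2\mx e$. With \eqref{eq:curv}, gradient AM satisfies
\[
\|e_j^+\|\le(1-2\gamma\kappa)\|e_j\|+\gamma\kappa\mx e+2\gamma B\le(1-\gamma\kappa)\mx e+2\gamma B .
\]
Exact AM satisfies $\|e_j^+\|\le\frac12\mx e+B/\kappa$. Both claims follow with $\varepsilon=2B/\kappa$.

\paragraph{Step 5: case (b).}
A sample with $z_i\ne\hat z_i$ belongs to $M_{z_i}$ and $M_{\hat z_i}$ and to no other $M_j$. Hence
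$\sum_j\sum_{i\in M_j}h_i^2\le4\sum_l\|X_{M_l}e_l\|^2$.
For any list $v$, \eqref{eq:smallb}, \eqref{eq:f} and Cauchy--Schwarz over $j$ give
\[
\Big|\sum_j\ip{f_j}{v_j}\Big|\le\frac{4C_2\psi}{\alpha\pi^2}|e|_*|v|_*\le\frac{c_1\pi}8|e|_*|v|_* .
\]
Write $Ae=(A_je_j)_j$ and $Q=\sum_je_j^\top A_je_j$. By \eqref{eq:curv}, $Q\ge c_1\pi|e|_*^2\ge\kappa\|e\|_F^2$ and $\|Ae\|_F^2\le2Q$. The last display gives $|\sum_j\ip{f_j}{e_j}|\le Q/8$ and $\|f\|_F^2\le Q/32$. In particular $\|Ae-f\|_F^2\le3Q$. For $\gamma\le1/8$,
\[
\|e-2\gamma(Ae-f)\|_F^2\le\|e\|_F^2-\tfrac72\gamma Q+12\gamma^2Q\le(1-2\gamma\kappa)\|e\|_F^2 .
\]
Therefore $\|e^+\|_F\le(1-\gamma\kappa)\|e\|_F+2\gamma\sqrt kB$, which is (b). \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Take $\alpha=1$ and $\mu=\eta D/(2k)$. The hypothesis gives $\nu\le\eta/6$. Lemma~\ref{lem:margin} then gives $\PP(m_j<\mu)\le\eta$ and $\Phi_1\le C\phi$. Apply Theorem~\ref{thm:soft}. \qed

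\subsection{Proofs of Auxiliary Lemmas}
None of these lemmas uses the optimality of $\theta^*$.

\begin{lemma}\label{lem:slab}
Let $u$ be a unit vector and $W=1+\sum_{a=1}^3|\ip x{v_a}|$, where $\|v_a\|\le1$. For every $t>0$,
\[
\E\big[W^2\one\{|\ip xu|\le tW\}\big]\le Ct .
\]
\end{lemma}
\begin{proof}
Since $\E W^2\le C$, we may assume $t\le1/6$. Let $G=\ip xu$, and define $W'$ like $W$ with each $v_a$ projected onto $u^\perp$. Then $W'$ is independent of $G$, and $W\le W'+3|G|$. On the event in question, $W\le2W'$ and $|G|\le2tW'$. The expectation is therefore at most $8t\,\E W'^3\le Ct$.
\end{proof}

\begin{lemma}\label{lem:margin}
Under \eqref{eq:param}, $\PP(m_j<\mu)\le3\nu+k\mu/D$ for all $j$ and $\mu>0$, and $\Phi_1\le C\phi$.
\end{lemma}
\begin{proof}
At every point there is an $l\ne j$ with $\{|\xi_j|,|\xi_l|\}=\{|\xi|,|\xi|+m_j\}$. Thus
\begin{equation}\label{eq:near}
\min_{l\ne j}|\ip x{\theta_j^*-\theta_l^*}|\le2|\xi|+m_j .
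\end{equation}
Let $s=\nu D/k$. Then $s\nu=\phi$. Also $\lambda^p=s^p\nu$ if $p<\infty$, and $s=\lambda$ if $p=\infty$. In both cases $\PP(|\xi|>s)\le\nu$. By \eqref{eq:near} and a union bound, $\PP(m_j<\mu)\le\nu+k(2s+\mu)/D$, which is the first claim.

For the second, fix $\|v\|\le1$ and let $W=1+|\ip xv|$. If $a_j\ne0$ and $|\xi|\le sW$, then $a_jW\le sW^2$ and the left side of \eqref{eq:near} is at most $3sW$. By Lemma~\ref{lem:slab}, these points contribute at most $Cks^2/D=C\phi$ to $\E[a_jW]$. The event $|\xi|>sW$ is null if $p=\infty$. If $2\le p<\infty$, then on this event
\[
|\xi|W\le|\xi|^pW/(sW)^{p-1}\le|\xi|^p/s^{p-1},
\]
and the right side has expectation at most $s\nu=\phi$.
\end{proof}

\begin{lemma}\label{lem:subspace}
Let $S$ be an event with $\PP(S)\ge\pi$. There is a subspace $V$ with $\dim V\le8\log(1/\pi)$ such that, for all $v$,
\[
\PP\Big(|\ip xv|\ge\tfrac1{23}\sqrt{\pi^2\|v\|^2+\dist(v,V)^2}\ \Big|\ S\Big)\ge\tfrac12 .
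\]
\end{lemma}
\begin{proof}
Start with $U_0=\{0\}$. Given $U_{i-1}$, look for a vector $v_i$ such that the event
\[
E_i=\{|\ip x{v_i}|<\dist(v_i,U_{i-1})/16\}
\]
has $\PP(E_i\mid S)>1/4$. Such a vector lies outside $U_{i-1}$, and we set $U_i=U_{i-1}+\R v_i$. Stop when none exists, say at $V=U_m$.

The event $E_i$ is determined by the projection of $x$ onto $U_i$. Given the projection onto $U_{i-1}$, it has probability at most $1/16$. So $N=\sum_{i\le m}\one_{E_i}$ satisfies $\E\exp(N)\le(1+(\mathrm e-1)/16)^m\le\exp(m/8)$. Jensen's inequality on $S$ gives $\E\exp(N)\ge\pi\exp(m/4)$. Hence $m\le8\log(1/\pi)$.

For every $v$, the stopping rule gives $\PP(|\ip xv|<\dist(v,V)/16\mid S)\le1/4$. Also $\PP(|\ip xv|<\pi\|v\|/4\mid S)\le1/4$. Outside these two events the stated inequality holds, since $16\sqrt2<23$.
\end{proof}

\begin{lemma}\label{lem:good}
Under either sample size condition of Theorem~\ref{thm:soft}, (G1)--(G4) hold for all $j$ with probability at least $1-3\delta/4$.
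\end{lemma}
\begin{proof}
Both conditions give $\eta n\ge3L_\delta$ and $\pi n\ge C(d+L_\delta)$. By the Chernoff bound, (G1) fails with probability at most $k\exp(-\eta n/3)\le\delta/10$.

\emph{(G2).} An $m\times q$ standard Gaussian matrix has norm above $\sqrt m+\sqrt q+t$ with probability at most $\exp(-t^2/2)$ \cite{DS}. Take $t^2/2=L_\delta+2F(m)$. There are at most $\exp F(m)$ sets of size $m$, and $\sum_{m=1}^n\exp(-F(m))\le1$. Apply this with $q=d$ and with $q=\dim V_j$ for each $j$. Apply it once more to $X_{[n]}$ with $t^2=2L_\delta$. The total failure probability is at most $(k+2)\exp(-L_\delta)\le\delta/5$.

\emph{(G3).} Except with probability $\delta/10$, every cell receives $n_j\ge\pi n/2$ samples. Given all the $z_i$, the covariates in cell $j$ are independent with the law of $x$ given $z=j$. The sets $\{x:|\ip xv|\ge t\}$ form a class of VC dimension $O(d)$. By the VC inequality \cite[Theorem 8.3.23]{V} and bounded differences, their frequencies in cell $j$ are uniformly within $C\sqrt{(d+L_\delta)/n_j}\le1/8$ of their conditional probabilities, except with probability $\exp(-L_\delta)$. By Lemma~\ref{lem:subspace}, for every $v$ at least $3\pi n/16$ samples in the cell then have $|\ip{x_i}v|\ge|v|_j/23$. At least $\pi n/16$ of them lie in $I$. The total failure probability is at most $\delta/5$.

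\emph{(G4).} Each of the $2k$ quantities has the form
\[
Z=\sup_{\|v\|\le1}\big|(\E_n-\E)[a\,\chi(\ip xv)]\big|,
\]
where $|a|\le|\xi|$ and $\chi$ is the identity or the absolute value.

If $p=\infty$, the process vanishes at $v=0$ and its increments have sub-Gaussian norm at most $C\lambda\|v-v'\|/\sqrt n$. The tail form of Dudley's inequality \cite[Theorem 8.1.6]{V} gives $Z\le C\lambda\sqrt{(d+L_\delta)/n}$, except with probability $\exp(-L_\delta)$.

If $p<\infty$, choose $R^2=C(d+\log(n/\delta))$ with $\PP(\|x\|>R)\le\delta/(20n^2)$, and replace $a$ by $\tilde a=a\one\{\|x\|\le R\}$. Except with probability $\delta/20$, no sample average changes. By H\"older's inequality, each expectation changes by at most $3^{1/4}\lambda\,\PP(\|x\|>R)^{1/4}\le C\lambda/\sqrt n$. Symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{LT} give, for the truncated supremum and independent signs $\epsilon_i$,
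\[
\E\tilde Z^2\le C\,\E\Big\|\frac1n\sum_i\epsilon_i\tilde a_ix_i\Big\|^2\le\frac{C\lambda^2R^2}n .
\]
Apply Markov's inequality at level $\delta/(10k)$. For either range of $p$, (G4) fails with probability at most $\delta/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:em}}\label{app:em}
We use the notation of Appendix~\ref{app:am}, case (a), with $\alpha=1$ and $\mu=\eta D/(2k)$, decreasing $c_0$ and $c$ if necessary. We work on (G1)--(G4). The hypothesis on $\zeta$ gives $\mu\ge3\zeta$. Define
\[
\omega_j=\min\{1,k\exp(-\beta m_j^2/4)\}\le2^{1-m_j^2/(4\zeta^2)},\qquad a_j'=m_j\omega_j\one\{m_j\ge|\xi|\}.
\]
These functions do not depend on the iterate. Since $|\xi_j|\le|\xi|+m_j$,
\begin{equation}\label{eq:xij}
|\xi_j|\le2a_j+2m_j\one\{m_j\ge|\xi|\},\qquad\omega_j|\xi_j|\le2a_j+2a_j' .
\end{equation}

\paragraph{Step 1: the cost of soft assignments.}
We have $m_j\omega_j\le C\zeta\exp(-m_j/\zeta)$. By \eqref{eq:near},
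\[
a_j'\le C\zeta\sum_{l\ne j}\exp\big(-|\ip x{\theta_j^*-\theta_l^*}|/(3\zeta)\big).
\]
Write $\exp(-s)=\int_0^\infty\exp(-t)\one\{s\le t\}\,dt$ and apply Lemma~\ref{lem:slab}. This gives $\E[a_j'|\ip xv|]\le Ck\zeta^2/D$ for $\|v\|\le1$. With Lemma~\ref{lem:margin},
\begin{equation}\label{eq:Psi}
\sup_{\|v\|\le1}\E[(a_j+a_j')|\ip xv|]\le C\Psi,\qquad\Psi:=\phi+k\zeta^2/D .
\end{equation}
Since $a_j'\le C\zeta$, the bounded case in the proof of (G4) applies to $a_j'$. Outside a further event of probability $\delta/10$, the sample version of the supremum in \eqref{eq:Psi} is thus at most $C(\Psi+s_n')$ for all $j$, where $s_n'=s_n+\zeta\sqrt{(d+L_\delta)/n}$.

\paragraph{Step 2: approximate stationarity.}
We claim that
\begin{equation}\label{eq:approx}
\|\E[\one\{z=j\}\xi x]\|\le C\Psi\log k .
\end{equation}
If $\theta^*$ minimizes $\cL$, the left side is zero. Suppose that it minimizes $\cL_\beta$. Write $w_l=w_l(\theta^*)$ and $H=-\sum_lw_l\log w_l$. The derivative of $\sum_lw_l\xi_l^2$ with respect to $\xi_j^2$ is
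\[
q_j=w_j\Big(1-\beta\xi_j^2+\beta\sum_lw_l\xi_l^2\Big)=w_j(1+\log w_j+H).
\]
The last expression is bounded over all probability vectors $w$. So we may differentiate under the expectation, and $\E[q_j\xi_jx]=0$.

Let $t=|w_j-\one\{z=j\}|$. The inequality $a^2-b^2\ge(a-b)^2$ for $a\ge b\ge0$ gives $t\le\min\{1,k\exp(-\beta m_j^2)\}\le\omega_j^2$. If $z\ne j$, use $H\le\log k$. If $z=j$, use $H\le t\log(\mathrm ek/t)$ and $|w_j\log w_j|\le t$. In both cases
\[
|q_j-\one\{z=j\}|\le t\,(3+\log(k/t))\le C\sqrt t\log k\le C\omega_j\log k .
\]
Now \eqref{eq:approx} follows from \eqref{eq:xij} and \eqref{eq:Psi}.

\paragraph{Step 3: contraction.}
Fix $\theta$ with $\mx e\le r$. Redefine $h_i=4\max_l|\ip{x_i}{e_l}|$ and $M_j=\{i:m_{j,i}\le h_i\}$. Partitioning a set $M$ by the maximizing $l$ gives \eqref{eq:smalla} with a larger $C_2$. As in Step 2 of Appendix~\ref{app:am}, the set $M_j\cup\{i:m_{j,i}<\mu\}$ therefore has at most $3\eta n$ elements.

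Outside $M_j$, passing from $\theta^*$ to $\theta$ changes every absolute residual by at most $m_j/4$. The gap that defines $m_j$ keeps its sign and is at least $m_j/2$. So $|w_j(\theta)-\one\{z=j\}|\le\omega_j$ there. If also $m_j\ge\mu\ge3\zeta$, then $\omega_j\le1/2$. By (G2) and (G3), $A_j=\E_n[w_j(\theta)xx^\top]$ satisfies $\frac\kappa2I\preceq A_j\preceq2I$.

By \eqref{eq:xij}, every sample satisfies
\[
|w_j(\theta)-\one\{z=j\}|\,|\xi_j|\le2a_j+2a_j'+2h\one_{M_j}.
\]
Combine this with Steps 1 and 2, (G4) and \eqref{eq:smalla}. For $b_j=\E_n[w_j(\theta)\xi_jx]$ we get
\[
\|b_j\|\le B+C\psi\mx e\le B+\tfrac\kappa4\mx e,\qquad B=C(s_n'+\Psi\log k).
\]
Since $e_j^+=(I-2\gamma A_j)e_j+2\gamma b_j$, it follows that $\mx{e^+}\le(1-\gamma\kappa/2)\mx e+2\gamma B$. This is the claim with $\varepsilon=4B/\kappa$. The factor $\log k$ in $B$ came only from \eqref{eq:approx}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
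By scaling $y$, assume $D=1$. The constants $c,C$ below do not depend on $c_\star$, which is chosen small at the end. Put
\[
\sigma=\frac\nu{3k},\qquad g=\frac1{100k},\qquad\tau=\frac{k\sigma^2}{\pi^3}=\frac\phi{9\pi^3}.
\]
The hypotheses give $\tau\le c_\star\sigma$, $2\sigma\le g/4$ and $k\pi\le c_\star$.

\subsection{A symmetric distribution}
Write $x=(X_1,\dots,X_d)$, and let $x'$ be its projection onto the first $k$ coordinates. Let $u_1,\dots,u_d$ be the standard basis. Set $\bar\theta_1=0$ and $\bar\theta_l=2u_l$ for $2\le l\le k$. Let $J$ be uniform on $\{2,\dots,k-1\}$ and independent of $x$. Let
\[
K=\{|X_1|\le2,\ X_2^2+\dots+X_k^2\le100k\},
\]
so that $\|x'\|\le11\sqrt k$ on $K$. For $2\le l\le k-1$, with $m$ ranging over $\{2,\dots,k\}$, define the disjoint events
\begin{align*}
S_1&=K\cap\{|X_1|\le4\pi;\ |X_m|\ge g\text{ for all }m\},\\
S_l&=K\cap\{\tfrac12\le|X_1|<1;\ J=l;\ |X_l|\ge g;\ |X_l-X_m|\ge g\text{ for all }m\ne l\},\\
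T_l&=K\cap\{|X_1|\ge1;\ \sigma\le|X_l|\le2\sigma;\ |X_m|\ge g\text{ for all }m\ne l\}.
\end{align*}
Let $S_k$ be the complement of their union. Put $y=\ip x{\bar\theta_j}$ on $S_j$. Put $y=X_l$ on $T_l$, which is halfway between lines $1$ and $l$. Call the law of $(x,y)$ $\cD_0$, and let $\cL$ be its min-loss. This law is invariant under $X_1\mapsto-X_1$.

In each of the displayed events, the constraints involving $g$ or $100k$ are independent of $(X_1,J)$. By a union bound and Markov's inequality they hold with probability at least $0.97$; for $T_l$ this is true given any admissible $X_l$. Also $S_k\supseteq\{|X_1|>2\}$. Hence
\[
\PP(S_j)\ge\pi\quad(j\in[k]),\qquad c\sigma\le\PP(T_l)\le\sigma .
\]
Let $\Sigma_j=\E[\one_{S_j}xx^\top]$. Any event $S$ satisfies $\E[\one_Sxx^\top]\succeq\PP(S)^3I/8$, because $\PP(|\ip xv|<\PP(S)/2)\le\PP(S)/2$ for unit $v$. Using this and the independence of $J$, we get $\Sigma_j\succeq(c/k)I\succeq c\pi I$ for $j\ge2$. By sign symmetry, $\Sigma_1$ is diagonal. Its first entry lies between $c\pi^3$ and $C\pi^3$, and its other diagonal entries are at least $c\pi$.

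Call line $j$ \emph{designated} on $S_j$, and lines $1$ and $l$ designated on $T_l$. Write $e=\theta-\bar\theta$. Allowing only designated lines gives the upper bound
\[
\cL(\theta)\le\tL(\theta):=\sum_{j=1}^ke_j^\top\Sigma_je_j+\sum_{l=2}^{k-1}\E\Big[\one_{T_l}\min\big\{(X_l-\ip x{e_1})^2,(X_l+\ip x{e_l})^2\big\}\Big].
\]
In particular $\cL(\bar\theta)\le\tL(\bar\theta)\le4k\sigma^3$.

\subsection{Locating the global minimizers}

\paragraph{Step 1: localization.}
Suppose that every $\theta_l$ is at distance at least $s$ from some fixed $\bar\theta_j$. The event $\min_l|\ip x{\theta_l-\bar\theta_j}|<\pi s/(2k)$ has probability at most $\pi/2$. So $S_j$ alone contributes at least $\pi^3s^2/(8k^2)$ to $\cL(\theta)$. If $\cL(\theta)\le4k\sigma^3$, this forces $s^2\le2\nu^3/\pi^3\le\pi^6$. The $\bar\theta_j$ are at least $2$ apart, so after relabeling every such $\theta$ has
\[
\mx e\le\pi^3 .
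\]
As $\cL$ is continuous, a global minimizer exists. From now on $\theta$ is one, labeled in this way.

\paragraph{Step 2: comparing $\cL$ with $\tL$.}
For $j<k$, let $e_j'$ be the projection of $e_j$ onto the first $k$ coordinates, and let $e_k'=0$. Put $\theta'=\bar\theta+e'$, $\omega=\|\theta-\theta'\|_F$ and $N_j=\ip x{\theta_j-\theta_j'}$. We claim that
\begin{equation}\label{eq:compare}
\tL(\theta)-\cL(\theta)\le C\pi^2\omega^2 .
\end{equation}
Outside $S_k$ we have $|\ip x{e_j'}|\le11\sqrt k\pi^3\le g/4$ for all $j$. Under $\theta'$, designated lines therefore have absolute residual at most $g/2$ there, and all other lines at least $3g/2$. So the two pointwise losses at $\theta$ agree unless $N=\max_j|N_j|\ge g/2$. In that case they differ by at most $(g/2+N)^2\le16N^4/g^2$. Since $\E N^4\le3\pi^6\omega^2$, this region contributes at most $Ck^2\pi^6\omega^2$.

On $S_k$ the pointwise difference is at most
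\[
\ip x{e_k}^2\sum_{l<k}\one\{|\ip x{\theta_l-\bar\theta_k}|\le|\ip x{e_k}|\}.
\]
Here $\|\theta_l-\bar\theta_k\|\ge1$, so Lemma~\ref{lem:slab} bounds the expectation by $Ck\|e_k\|^3\le Ck\pi^3\omega^2$. As $k\pi\le1$, this proves \eqref{eq:compare}.

\paragraph{Step 3: the first line tilts.}
Let $t=\ip{e_1}{u_1}$ and $\varrho^2=\|e\|_F^2-t^2$, so that $\omega\le\varrho$. On $T_l$, the minimum in $\tL$ is at least $X_l^2-4\sigma(|\ip x{e_1}|+|\ip x{e_l}|)$. Lemma~\ref{lem:slab} gives $\E[\one_{T_l}|\ip xv|]\le C\sigma\|v\|$. Since $k\sigma^2=\pi^3\tau$,
\begin{equation}\label{eq:low}
\tL(\theta)-\tL(\bar\theta)\ge c\pi^3t^2+c\pi\varrho^2-C\pi^3\tau(|t|+\varrho).
\end{equation}
Compare this with the list $\theta^\circ$ obtained from $\bar\theta$ by replacing its first vector by $t_0u_1$, where $0<t_0\le\sigma/2$. On the half of $T_l$ where $X_1X_l>0$, we have $(X_l-t_0X_1)^2\le X_l^2-t_0\sigma$. On the other half, the minimum is at most $X_l^2$. As $k-2\ge k/3$,
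\begin{equation}\label{eq:up}
\tL(\theta^\circ)-\tL(\bar\theta)\le C\pi^3t_0^2-c\pi^3\tau t_0\le-c'\pi^3\tau^2
\end{equation}
for a universal $c'>0$, when $t_0$ is a suitable small multiple of $\tau$.

By optimality and \eqref{eq:compare}, $\tL(\theta)\le\tL(\theta^\circ)+C\pi^2\varrho^2$. Combine this with \eqref{eq:low} and \eqref{eq:up}. For small $\pi$ we obtain
\[
t^2+(\varrho/\pi)^2+\tau^2\le C\tau(|t|+\varrho).
\]
The term $C\tau\varrho\le\frac12(\varrho/\pi)^2+\frac12C^2\pi^2\tau^2$ can be absorbed on the left. It follows that
\begin{equation}\label{eq:tilt}
c\tau\le|t|\le C\tau,\qquad\varrho\le C\pi\tau .
\end{equation}

\paragraph{Step 4: $\theta=\theta'$.}
This step ensures that the optimal residual is bounded. By \eqref{eq:tilt}, $11\sqrt k\varrho\le|t|/4$ when $c_\star$ is small. So on $K$,
\[
|\ip x{e_1'}-tX_1|\le|t|/4,\qquad|\ip x{e_l'}|\le|t|/4\quad(l\ge2),\qquad\max_j|\ip x{e_j'}|\le3|t|\le\sigma/2 .
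\]
Condition on a value of $x'$ in $T_l$, and put $a=X_l-\ip x{e_1'}$ and $b=X_l+\ip x{e_l'}$. These numbers have the same sign, have absolute value at most $3\sigma$, and differ by at least $|t|/2$. The variables $N_1,N_l$ are centered and independent of $x'$. Let $N'=|N_1|+|N_l|$. Suppose $|a|<|b|$; the other case is symmetric. Then
\[
\big[(a-N_1)^2-(b+N_l)^2\big]_+\le N'(6\sigma+N')\one\{N'\ge|t|/2\}\le C(\sigma/\tau)N'^2 .
\]
Since $\E[(a-N_1)^2\mid x']\ge a^2$ and $\E N'^2\le2\omega^2$,
\[
\E\big[\min\{(a-N_1)^2,(b+N_l)^2\}\mid x'\big]\ge\min\{a^2,b^2\}-C(\sigma/\tau)\omega^2 .
\]
The $T_l$ have total mass at most $k\sigma$. So passing from $\theta'$ to $\theta$ lowers the second sum in $\tL$ by at most $C\pi^3\omega^2$.

For $j<k$ the event $S_j$ depends only on $(x',J)$. Hence $e_j^\top\Sigma_je_j=e_j'^\top\Sigma_je_j'+\PP(S_j)\|e_j-e_j'\|^2$. Together with $\Sigma_k\succeq c\pi I$, this shows that the first sum in $\tL$ rises by at least $c\pi\omega^2$. By \eqref{eq:compare},
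\[
\cL(\theta)\ge\tL(\theta')+(c\pi-C\pi^2)\omega^2\ge\cL(\theta')+\tfrac12c\pi\omega^2 .
\]
Optimality of $\theta$ forces $\omega=0$.

\paragraph{Step 5: the parameters.}
We check \eqref{eq:param} for $\cD_0$ and $\theta=\theta'$. By the residual bounds in Step 2, $S_j$ lies in cell $j$ for $j<k$. On $S_k$, line $k$ has residual zero and almost surely no other line does. So every cell has mass at least $\pi$. The separation is at least $2-2\pi^3\ge1$.

By Step 4, $|\xi|\le3\sigma=\nu/k$ almost surely. If $p=\infty$, this bound equals $\lambda$. Also $\E\xi^2\le4k\sigma^3\le(3\sigma)^2\nu$. For $p<\infty$ we get $\E|\xi|^p\le(\nu/k)^p\nu=\lambda^p$.

\subsection{Two indistinguishable distributions}
Let $\theta^{[1]}=\theta$, and obtain $\theta^{[2]}$ by negating the first coordinate of every vector in $\theta$. By symmetry, $\theta^{[2]}$ also minimizes $\cL$ and satisfies \eqref{eq:param}. The two lists are at distance at least $2|t|$ under the identity labeling, and at least $1\ge2|t|$ under any other. By \eqref{eq:tilt}, both are within $C\tau$ of $\bar\theta$.

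For $a\in\{1,2\}$, let $\mathcal Q_a$ be the law of $(x,\ip x{\theta^{[a]}_U})$, where $U$ is uniform on $[k]$ and independent of $x$. Set
\[
\cD_a=\Big(1-\frac1{10n}\Big)\cD_0+\frac1{10n}\,\mathcal Q_a .
\]
The min-loss under $\mathcal Q_a$ vanishes exactly at the relabelings of $\theta^{[a]}$, and these also minimize the loss under $\cD_0$. So they are the only minimizers under $\cD_a$. Under $\mathcal Q_a$ every cell has mass $1/k\ge\pi$ and the residual is zero, so \eqref{eq:param} still holds. This proves (i) and (ii).

Samples of size $n$ from $\cD_1$ and $\cD_2$ can be coupled to coincide with probability at least $9/10$. No output is at distance less than $|t|$ from both minimizers. So the two probabilities of an error of at least $|t|$ sum to at least $9/10$. Since $|t|\ge c\tau=c\phi/(9\pi^3)$, this proves (iii). \qed

\end{document}
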